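\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{pr}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Z{{\mathbb Z}}
\def\F{\overline F}
\def\eps{\epsilon}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Extremes of random difference equations]{Type I limits for the extremes of random difference equations with bounded non-negative coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $R_n=M_nR_{n-1}+Q_n$, where $(M_n,Q_n)$ are iid copies of a pair $(M,Q)$ with $0\le M\le 1$ and $Q$ non-negative and bounded. For constant $Q>0$, Hitczenko stated that the normalized maxima of $(R_n)$ have a double exponential limit whenever $M$ is non-degenerate, has right endpoint $1$ and has no atom at $0$. We show that this is false in general. We prove the double exponential limit, together with Poisson convergence of the exceedances, when $\P(M=1)=0$ and $\P(M>1-\delta,\,Q>c)\ge e^{-C/\delta}$ for some $c,C>0$ and all small $\delta$. No regularity is assumed, and $Q$ may depend on $M$ in any way. The order $1/\delta$ in the exponent is optimal, even for constant $Q$. For constant $Q$ and $0<\P(M=1)<1$ we give a necessary and sufficient condition for convergence.
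\end{abstract}

\maketitle

\section{Introduction}

Let $(M_n,Q_n)$, $n\ge1$, be iid copies of a random vector $(M,Q)$, let $R_0$ be any real random variable independent of them, and put
\be\label{rde}R_n=M_nR_{n-1}+Q_n,\qquad R_n^*=\max_{1\le k\le n}R_k,\qquad n\ge1.\ee
Under weak conditions $R_n$ converges in law to a perpetuity $R$; see \cite{vervaat}. Our subject is the existence of constants $a_n>0$ and $b_n$ for which $a_n(R_n^*-b_n)$ has a non-degenerate limit law.

If $\P(M>1)>0$, the tail of $R$ is typically a power \cite{kesten,goldie}, and de~Haan, Resnick, Rootz\'en and de~Vries \cite{dhrrdv} obtained a Fr\'echet limit. If $0\le M\le1$ and $Q$ is bounded, the tail is light. Its logarithm was studied by Goldie and Gr\"ubel \cite{gg} and later in \cite{hw,h,k17,k18}, but logarithmic asymptotics are too coarse to determine a domain of attraction. Finer results rely on special structure. For $M$ with the $\operatorname{Beta}(\alpha,1)$ law, Vervaat \cite{verber} treated constant $Q$, and A.~Iksanov and O.~Iksanov \cite{ii} recently found the exact tail when $Q$ is independent of $M$ and bounded above. Exact tails for certain unbounded $Q$ are given in \cite{bdim}, and Haas and Rivero \cite{hr} studied domains of attraction for exponential functionals of L\'evy processes.

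The only general statement on the maxima in the bounded case that we know of is due to Hitczenko \cite[Theorem~1]{hit}. It asserts convergence to the type I (Gumbel, or double exponential) law when $Q$ is a positive constant and $M$ is non-degenerate, takes values in $(0,1]$ and has right endpoint $1$. These hypotheses turn out to be insufficient. The conclusion fails when $\P(M=1)=\P(M=1/2)=1/2$, and it also fails for some laws with no atom at $1$. The gap in the proof is described in Remark~1 of Section~\ref{rem}.

We show that, when there is no atom at $1$, the conclusion holds if $\P(M>1-\delta)\ge e^{-C/\delta}$ for small $\delta$, however irregular the law of $M$ may be, and that no weaker lower bound suffices. Our theorem also goes beyond the statement in \cite{hit} in three ways. It allows a random, bounded, non-negative $Q$ that depends on $M$, provided the lower bound holds on an event $\{Q>c\}$ with $c>0$. It identifies the norming constants. And it describes all the upper order statistics. For constant $Q$ and an atom at $1$, we determine exactly when there is convergence.

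\section{Extremal behavior}

Throughout the paper
\be\label{ass}0\le M\le1,\qquad p:=\P(M=1)<1,\qquad 0\le Q\le q\ee
for a constant $q>0$. We write $\Pi_n=M_1\cdots M_n$, with $\Pi_0=1$, and
\[S_n=\sum_{k=1}^n\Pi_{k-1}Q_k,\qquad R=\lim_nS_n,\qquad \F(x)=\P(R>x).\]
Then $\E R=\E Q/(1-\E M)<\infty$. Our main hypothesis is that, for some $c_0,C_0>0$,
\be\label{mass}\P(M>1-\delta,\ Q>c_0)\ge e^{-C_0/\delta}\quad\mbox{for all small }\delta>0.\ee
It makes $R$ unbounded. For $x>\E R$ the increment $Q-(1-M)x$ of the chain \eqref{rde} at $x$ is bounded, has negative mean, and under \eqref{mass} is positive with positive probability. So there is a unique $\theta(x)>0$ with
\be\label{theta}\E\exp\{\theta(x)(Q-(1-M)x)\}=1.\ee

\begin{thm}\label{mt}
Assume \eqref{ass}, \eqref{mass} and $p=0$. Then, for every real $t$,
\be\label{tail}\lim_{x\to\infty}\frac{\F(x+t/\theta(x))}{\F(x)}=e^{-t}.\ee
Let $b_n=\inf\{x:\F(x)\le1/n\}$ and $a_n=\theta(b_n)$. For every $R_0$, the point processes with points $(k/n,\,a_n(R_k-b_n))$, $1\le k\le n$, converge in law on $[0,1]\times(-\infty,\infty]$ to the Poisson process with intensity $ds\,e^{-t}dt$. In particular,
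\[\P(a_n(R_n^*-b_n)\le t)\to\exp(-e^{-t}),\qquad t\in\mathbb R.\]
\end{thm}

The lower bound in \eqref{mass} cannot be weakened.

\begin{thm}\label{sharp}
Let $\ell:(0,1)\to(0,\infty)$ be non-increasing with $\limsup_{\delta\to0}\delta\ell(\delta)=\infty$. There is a random variable $M$ with $0<M<1$ and $\P(M>1-\delta)\ge e^{-\ell(\delta)}$ for all small $\delta$ such that, for $Q\equiv1$, no affine normalization of $R_n^*$ has a non-degenerate limit law.
\end{thm}

For an atom at $1$ the answer is different. In the next statement $M$ and $R$ are independent, and $b_n$ is defined as in Theorem~\ref{mt}.

\begin{thm}\label{atom}
Let $Q\equiv1$, $0\le M\le1$, $0<p<1$ and $\gamma=-\ln p$. Some affine normalization of $R_n^*$ has a non-degenerate limit law if and only if one of the following holds:
\begin{itemize}
\item[(a)] $\E[(1-M)^{-1};M<1]=\infty$;
\item[(b)] $\E[(1-M)^{-1};M<1]<\infty$, and $\E[e^{(\gamma+2\pi ik)MR};M<1]=0$ for all integers $k\ne0$.
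\end{itemize}
In either case $\P(\gamma(R_n^*-b_n)\le t)\to\exp(-(1-p)e^{-t})$ for every real $t$.
\end{thm}

For example, let $M$ take the two values $1$ and $m\in(0,1)$. Then $R=\sum_{j\ge0}m^jN_j$ with iid geometric variables $N_j$. For $\operatorname{Re}z=\gamma$,
\[\E e^{zmR}=\prod_{j\ge1}\frac{(1-p)e^{m^jz}}{1-pe^{m^jz}}\ne0,\]
since the product converges absolutely and has no zero factor. Both (a) and (b) fail, so the maxima have no non-degenerate limit law.

\section{Proof of Theorem~\ref{mt}}

We work with the integrated tail $G(x)=\E(R-x)_+$ and its local profiles
\[g_x(t)=\frac{G(x+t/\theta(x))}{G(x)}.\]
The proof has four parts:
\begin{itemize}
\item[(i)] reducing the statements about $(R_n)$ to \eqref{tail} (Section~\ref{index});
\item[(ii)] showing that $g_x$ is nearly an average of profiles at lower levels (Sections~\ref{scale} and~\ref{cond});
\item[(iii)] showing, by permuting the pairs $(M_n,Q_n)$, that a limit profile farthest from $e^{-t}$ equals $e^{-t}$ times a periodic function (Section~\ref{period});
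\item[(iv)] showing that this periodic function is constant (Section~\ref{remove}).
\end{itemize}
The use of an extreme limit in (iii) is modelled on the Choquet--Deny argument \cite{cd}. Proving a ratio limit by local changes of a path is an idea familiar from Kesten \cite{saw}.

The letters $c,C$ denote positive constants that may change from line to line. Let $\mathcal F_n$ be generated by the first $n$ pairs. At a stopping time $T$ we have $R=S_T+\Pi_TR^{(T)}$ on $\{T<\infty\}$, where $R^{(T)}$ is a copy of $R$ independent of $\mathcal F_T$. Stopping when $S_n$ first exceeds $y\ge0$ gives
\be\label{mex}G(y)\le(q+\E R)\F(y),\qquad\mbox{hence}\qquad\F(y+h)\le\frac{q+\E R}{h}\,\F(y),\quad h>0.\ee

\subsection{Extremal index}\label{index}

The value $1-p$ of the extremal index was given in \cite{hit} for constant $Q$. We need it without any assumption on the domain of attraction of $R$.

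\begin{pr}\label{red}
Assume \eqref{ass}, and let $R$ be unbounded. For every $R_0$,
\be\label{ei}\sup_u\big|\P(R_n^*\le u)-\exp\{-(1-p)n\F(u)\}\big|\to0.\ee
If $p=0$ and $n\F(b_n+t/a_n)\to e^{-t}$ for all $t$, the Poisson convergence in Theorem~\ref{mt} holds.
\end{pr}

\begin{proof}
We first show that, for some $\rho<1$,
\be\label{forget}\P(S_k\le u<S_k+r\Pi_k)\le C(1+r)\rho^k,\qquad u\in\mathbb R,\ r\ge0,\ k\ge1.\ee
Choose $y_0>1+q$ with $\rho_0:=y_0\E M/(y_0-q)<1$. Let $w(y)$ equal $0$ for $y<0$, $1$ on $[0,y_0]$, and $y_0/y$ for $y>y_0$. Consider the Markov chain $(u-S_k)/\Pi_k$, killed when $\Pi_k=0$. Let $W_k$ be the value of $w$ along it, with $W_k=0$ after killing. From $y>y_0$ one step reduces the mean of $w$ by the factor $\rho_0$. On $[0,y_0]$ the function $w$ is maximal, and negative states stay negative. So $(W_k)$ is a supermartingale. From $[0,y_0]$ it vanishes after $k_0$ steps with probability at least $\P(S_{k_0}>y_0)$, which is positive for large $k_0$. Hence $\E W_k\le C\rho^k$. On the event in \eqref{forget} we have $W_k\ge1/(1+r)$, and \eqref{forget} follows.

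Let $(R_k^0)$ be the chain \eqref{rde} started at $0$. Then $R_k=R_k^0+\Pi_kR_0$, and $(R_k^0,\Pi_k)$ has the law of $(S_k,\Pi_k)$. If $0\le R_0\le r$, then by \eqref{forget} and dominated convergence the two chains exceed $u$ at the same times, with probability tending to $1$ as $u\to\infty$. For any $R_0$ the chain is eventually non-negative, because $\Pi_k\to0$ and $\limsup Q_k>0$. Applying the preceding observation from a large fixed time on, we see that $R_0$ is immaterial. We take $(R_n)$ stationary.

Next, if $u\to\infty$, $l\ge1$ and $l\F(u)\to0$, then
\be\label{cluster}\P(R_l^*>u\mid R_0>u)\to p.\ee
The event $\{M_1=1\}$ gives the lower bound. Fix $\eps\in(0,1/2)$. By \eqref{mex}, $R_0\le(1+\eps)u$ with conditional probability tending to $1$. If also $M_1\le1-2\eps$, then $R_k\le(1-\eps)u+kq\le u$ for $1\le k\le\eps u/q$. The remaining indices contribute at most
\[\sum_{\eps u/q<k\le l}\P(R_k^0+2u\Pi_k>u)\le l\F(u)+C(1+2u)\rho^{\eps u/q}\to0.\]
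The upper limit in \eqref{cluster} is thus at most $\P(M>1-2\eps)$, which decreases to $p$.

By monotonicity in $n$ and $u$, it suffices to prove \eqref{ei} when $n\F(u)$ has a positive finite limit. Divide $\{1,\dots,n\}$ into blocks of length $l=\lfloor n^{1/2}\rfloor$, each preceded by a gap of length $m=\lfloor n^{1/4}\rfloor$. With probability tending to $1$ there is no exceedance of $u$ outside the blocks. Restart the chain from $0$ at the beginning of each gap. This makes the blocks independent, and by \eqref{forget} it changes the exceedances in them with probability $O(n\rho^m)$. Decomposing according to the last exceedance and using \eqref{cluster}, we find that a block contains an exceedance with probability $(1-p+o(1))l\F(u)$. This gives \eqref{ei}.

If $p=0$, that probability is asymptotic to the mean number of exceedances in the block. So two or more exceedances occur in a block with probability $o(l/n)$. The Poisson limit theorem for independent rare events, applied at finitely many levels $b_n+t/a_n$, gives the joint convergence of the counts in rectangles, and hence the last assertion.
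\end{proof}

Since $\F(b_n)\le1/n\le\F(b_n-\eps/a_n)$ for every $\eps>0$, \eqref{tail} implies $n\F(b_n+t/a_n)\to e^{-t}$. It remains to prove \eqref{tail}.

\subsection{The scale function}\label{scale}

Assume the hypotheses of Theorem~\ref{mt}. Put
\[\phi(s)=\E e^{sR},\qquad\psi=\ln\phi,\qquad v(y)=\frac y4\,\theta(y/4).\]
Equation \eqref{theta} in another parametrization, and its comparison with $\psi$ by convexity, appear in Ko{\l}odziejek's study of logarithmic tails \cite[Sections 3 and 4]{k18}. We need a quantitative form.

\begin{lem}\label{lth}
{\rm(a)} The function $\theta$ is continuous, increases strictly to infinity, and is $O(x)$. For large $y$ and $0<\eps\le1$,
\be\label{slow}|z-y|\le\eps\,\frac{v(y)}{\theta(y)}\quad\Longrightarrow\quad|z-y|\le\frac y4\ \mbox{ and }\ \Big|\frac{\theta(y)}{\theta(z)}-1\Big|\le\eps.\ee
In particular, $\theta(y+O(1))\sim\theta(y)$.

{\rm(b)} The function $\phi$ is finite everywhere. For large $x$ the root $s(x)$ of $\psi'(s)=x$ satisfies
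\[(1-2x^{-1/2})\theta(x)\le s(x)\le\theta(x).\]
\end{lem}

\begin{proof}
(a) Let $\kappa(s,x)=\E e^{s(Q-(1-M)x)}$. For $s>0$ we have $\kappa(s,x)\le1$ if and only if $s\le\theta(x)$. As $M<1$, $\kappa(s,x)$ decreases strictly to $0$ as $x$ grows, so $\theta$ increases strictly to infinity. Taking $\delta=c_0/(2x)$ in \eqref{mass} gives $1\ge\exp\{c_0\theta(x)/2-2C_0x/c_0\}$, so $\theta(x)=O(x)$.

The function $(a,x)\mapsto a\kappa(1/a,x)-a$ is convex for $a>0$, and the epigraph of $1/\theta$ is the set where it is non-positive. So $1/\theta$ is convex, positive and decreasing. It is therefore Lipschitz on $[y/2,\infty)$ with constant $1/v(y)$, which gives \eqref{slow}. Finally, $v(y)/\theta(y)\ge c\theta(y/4)\to\infty$.

(b) Induction on $n$ gives $\E e^{sS_n}\le e^{sx}$ for $0\le s\le\theta(x)$, so $\phi$ is finite. Hence $s(x)$ is well defined and tends to infinity. The relation $R=Q_1+M_1R^{(1)}$ gives
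\be\label{fe}\E\exp\{uQ+\psi(uM)-\psi(u)\}=1,\qquad u\ge0.\ee
For $u=s:=s(x)$, convexity of $\psi$ yields $\kappa(s,x)\le1$, that is, $s\le\theta(x)$.

Now let $\eps=x^{-1/2}$ and $u=(1+\eps)s$. The difference $\psi(u)-\psi(uM)$ is at least $u(1-M)x$ if $uM\ge s$, and at least $s\sqrt x$ otherwise. By \eqref{fe},
\[\kappa(u,x)\ge1-e^{2qs-s\sqrt x}\ge e^{-\eps}\]
for large $x$. If $u<\theta(x)$, then $\kappa(u,x)\le1$, and the Cauchy--Schwarz inequality gives
\[\kappa(u/2,x)\le e^{-u/2}+\P(Q-(1-M)x>-1)^{1/2}\le e^{-1}.\]
Convexity of $\ln\kappa(\cdot,x)$ on $[u/2,\theta(x)]$ then yields $\ln\kappa(u,x)\le-(1-u/\theta(x))$. So in all cases $u\ge(1-\eps)\theta(x)$, and (b) follows.
\end{proof}

By (b), we may replace $\theta(x)$ by $s(x)$ in \eqref{tail}. It then becomes a property of the law of $R$ that is invariant under increasing affine maps. We use this to simplify $Q$, by the standard device of grouping the pairs at a stopping time (cf.\ \cite{vervaat}).

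Let $\tau$ be the first $n$ with $Q_1+\dots+Q_n\ge q$. Then $R+q$ is the perpetuity generated by
\[\tilde M=\Pi_\tau,\qquad\tilde Q=S_\tau+q(1-\Pi_\tau).\]
Here $\tilde M<1$, and $q\le\tilde Q\le3q$ because $q\Pi_\tau\le S_\tau\le2q$. With $k=\lceil q/c_0\rceil$,
\[\P(\tilde M>1-\delta)\ge\P(M>1-\delta/k,\ Q>c_0)^k\ge e^{-C_0k^2/\delta}.\]
So the new pair satisfies the hypotheses of Theorem~\ref{mt}. After scaling, we may assume from now on that
\be\label{Q}1/3\le Q\le1.\ee

\subsection{The conditioned sequence}\label{cond}

We use two laws for the sequence of pairs: $\P_s$ has density $e^{sR}/\phi(s)$, and $\P^x$ has density $(R-x)_+/G(x)$. Under $\P_s$, given $\mathcal F_T$, the pairs after time $T$ have law $\P_{s\Pi_T}$. For $x>A\ge1$ put
\[X_n=\frac{x-S_n}{\Pi_n},\qquad u_n=\theta(x)\Pi_n,\qquad T_A=\min\{n:X_n\le A\}.\]
Under $\P^x$ we have $R>x$. It follows that $T_A<\infty$ and $\Pi_{T_A}>0$, since $X_n>1$ and $M_{n+1}=0$ would force $R<x$. Before $T_A$ we have $X_{n+1}=(X_n-Q_{n+1})/M_{n+1}\ge X_n-1$, so $X_{T_A}\in(A-1,A]$.

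For a stopping time $T$, the density of $\P^x$ on $\mathcal F_T$ is
\be\label{dens}\Pi_TG(X_T)/G(x)\qquad\mbox{on }\{T<\infty,\ \Pi_T>0\},\ee
and there the later pairs have conditional law $\P^{X_T}$. In particular,
\be\label{mix}g_x(t)=\E^x\,\frac{G(X_T+t/u_T)}{G(X_T)},\qquad t\ge0,\ T\le T_A.\ee

Let $I(x)=xs(x)-\psi(s(x))$ be the Legendre transform of $\psi$, so that $I'(x)=s(x)$. Set
\[D(x)=-\ln G(x)-I(x),\qquad H(u,y)=I(y)+\psi(u)-uy\ge0.\]
For $s=s(x)$, large $A$ and $T\le T_A$, \eqref{dens} gives
\be\label{key}\E^x e^{H(s\Pi_T,X_T)+D(X_T)}\le\frac{e^{-sx}}{G(x)}\,\E[e^{sS_T}\phi(s\Pi_T);T<\infty]\le\frac{e^{-sx}\phi(s)}{G(x)}=e^{D(x)}.\ee

\begin{lem}\label{lD}
{\rm(a)} For large $x$, $0\le D(x)\le3\theta(x+4)+5\ln(x+4)$.

{\rm(b)} If $y$ is large, $y^{-1/2}\le\eps\le1/20$ and $|\ln(u/\theta(y))|\ge6\eps$, then $H(u,y)\ge\eps^2v(y)$.
\end{lem}

\begin{proof}
(a) The lower bound follows from $(R-x)_+\le e^{s(x)(R-x)}$, valid once $s(x)\ge1$. Let $z=x+4$ and $s=s(z)$. Since $\E_uR\le z$ for $u\le s$, the argument for \eqref{mex} gives
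\[1\le\E_s(R-z+1)_+\le(1+z)\P_s(R>z-1).\]
Also $\P_s(R>z^3)\le z^{-2}$. Hence $\P_s(y+1<R\le y+2)\ge z^{-5}$ for some $y\ge x+2$. Then $G(y)\ge z^{-5}\phi(s)e^{-s(y+2)}$, so $D(y)\le2s+5\ln z$.

Apply \eqref{key} with starting point $y$ and $T=T_{x+1}$. It yields a point $x'\in(x,x+1]$ with $D(x')\le D(y)$. Finally, $D(x)\le D(x')+I(x')-I(x)\le D(x')+s$.

(b) From $\psi(u)\ge uz-I(z)$ we get $H(u,y)\ge\int_y^z(u-s(w))\,dw$. Take $z=y\pm\eps v(y)/\theta(y)$, with the sign of $u-\theta(y)$. By Lemma~\ref{lth}, $s(w)/\theta(y)\in[1-4\eps,1+2\eps]$ for $w$ between $y$ and $z$, whereas $|u/\theta(y)-1|\ge5\eps$. The bound follows.
\end{proof}

\begin{lem}\label{track}
The following two properties hold.
\begin{itemize}
\item[(P1)] For every $\eps>0$,
\[\lim_{A\to\infty}\sup_{x>A}\P^x\Big(\max_{n\le T_A}\Big|\ln\frac{u_n}{\theta(X_n)}\Big|>\eps\Big)=0.\]
\item[(P2)] For every $\eps>0$ there is $t>0$ such that $|\ln g_x(t)+t|\le\eps t$ for all large $x$.
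\end{itemize}
\end{lem}

\begin{proof}
For large $j$ put
\[\theta_j=\theta(2^j),\qquad d_j=\theta_{j+2}+j,\qquad\eps_j=\Big(\frac{d_j}{2^j\theta_{j-3}}\Big)^{1/3}\ge2^{-j/3}.\]
The series $\sum\eps_j$ converges. Indeed, if $\theta_{j+2}\le2\theta_{j-3}$, then $\eps_j^3\le(2+j)2^{-j}$. Otherwise $\theta(x)=O(x)$ gives
\[\eps_j\le C\theta_{j-3}^{-1/3}\le C'(\theta_{j-3}^{-1/3}-\theta_{j+2}^{-1/3}),\]
and these terms telescope.

Let $2^j<x\le2^{j+1}$. Then $D(x)\le Cd_j$, while $\eps_j^2v(y)\ge d_j/(8\eps_j)$ for $y\ge2^{j-1}$. Stop at the first $n$ with $|\ln(s(x)\Pi_n/\theta(X_n))|\ge6\eps_j$, or at $T_{2^j}$ if that is earlier. By \eqref{key} and Lemmas~\ref{lth}(b) and~\ref{lD}(b),
\[\P^x\Big(\max_{n\le T_{2^j}}\Big|\ln\frac{u_n}{\theta(X_n)}\Big|>9\eps_j\Big)\le\exp\Big\{Cd_j-\frac{d_j}{8\eps_j}\Big\}.\]
Given $K\ge1$, the right side is at most $e^{-2Kd_j-j}$ for large $j$. We apply this bound successively, using the Markov property at the times $T_{2^j}$. For large $J$ and all $x>2^J$ we obtain
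\be\label{chain}\P^x\Big(\max_{n\le T_{2^J}}\Big|\ln\frac{u_n}{\theta(X_n)}\Big|>9\sum_{j\ge J}\eps_j\Big)\le e^{-2Kd_J}.\ee
This proves (P1).

For (P2), use \eqref{mix} with $T=T_{2^J}$ and $t=Kd_J$, and let $J\to\infty$ with $K$ fixed. We have $t/v(X_T)\le8K\eps_J^3\to0$. Off the event in \eqref{chain}, Lemma~\ref{lth} therefore gives
\[I(X_T+t/u_T)-I(X_T)=(1+o(1))t.\]
At both points $0\le D\le Cd_J=Ct/K$, with $C$ independent of $K$. The event in \eqref{chain} contributes at most $e^{-2t}$ to \eqref{mix}. So $|\ln g_x(t)+t|\le(C/K+o(1))t$, uniformly in $x>2^J$. Choose first $K$ and then $J$ large.
\end{proof}

\subsection{Periodicity of an extreme profile}\label{period}

In this subsection we use only \eqref{Q}, \eqref{dens}, \eqref{mix}, (P1), (P2), and the facts that $\theta$ is positive and non-decreasing with $\theta(y+O(1))\sim\theta(y)$. This will let us use the results again for Theorem~\ref{atom}.

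The function $g_x$ is convex, and its right derivative at $0$ is $-\F(x)/(\theta(x)G(x))$. Take $t$ from (P2) with $\eps=1/2$. For large $x$ we have $g_x(t)\le e^{-t/2}$ and $g_x(-t)\le1/g_{x-t/\theta(x)}(t)\le e^{2t}$. By convexity,
\be\label{haz}c\theta(x)\le\F(x)/G(x)\le C\theta(x).\ee
Hence the $g_x$, for large $x$, are uniformly Lipschitz on $[0,\infty)$. Also, every sequence $x\to\infty$ has a subsequence along which $g_x$ converges locally uniformly on $\mathbb R$ to a positive function. Moreover,
\be\label{shift}g_{x+t/\theta(x)}(w)=g_x(t+w)/g_x(t)+o(1),\ee
locally uniformly in $t$ and $w$. By \eqref{shift} and (P2), every limit $g$ satisfies $\ln g(t)\sim-t$ as $t\to\infty$.

Let $\|f\|^2=\int_0^\infty f(t)^2e^{-t}dt$ and $\mathbf e(t)=e^{-t}$. For the rest of the section, fix a limit $g$ such that
\[\|g-\mathbf e\|=\limsup_{x\to\infty}\|g_x-\mathbf e\|,\]
and put $\hat g(t)=e^tg(t)$ for $t\ge0$. Our goal is $\hat g\equiv1$.

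\begin{lem}\label{extreme}
{\rm(a)} Let $\eps>0$ and let $A$ be large enough. If $x\to\infty$ in such a way that $\|g_x-g\|\to0$, then eventually
\[\P^x\Big(\max_{n\le T_A}\|g_{X_n}-g\|>\eps\Big)\le\eps.\]

{\rm(b)} If $y,y'\to\infty$, $\|g_y-g\|+\|g_{y'}-g\|\to0$ and $\theta(y)|y'-y|\to t\in(0,\infty)$, then $t$ is a period of $\hat g$.
\end{lem}

\begin{proof}
(a) Let $T$ be the first $n$ with $\|g_{X_n}-g\|>\eps$, or $T_A$ if that is earlier. Write $o_A(1)$ for terms that vanish as $A\to\infty$, uniformly in $x>A$. By \eqref{mix}, (P1) and the Lipschitz property, $\|g_x-\E^xg_{X_T}\|=o_A(1)$. Expanding the square and using the choice of $g$, we get
\begin{align*}\E^x\|g_{X_T}-g_x\|^2&=\E^x\|g_{X_T}-\mathbf e\|^2-\|g_x-\mathbf e\|^2+o_A(1)\\&\le\|g-\mathbf e\|^2-\|g_x-\mathbf e\|^2+o_A(1).\end{align*}
Chebyshev's inequality gives the claim.

(b) By \eqref{shift}, $g(t+w)=g(t)g(w)$ for $w\ge0$. Since $\ln g(w)\sim-w$, this forces $g(t)=e^{-t}$.
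\end{proof}

To produce points $y,y'$ as in (b), we rearrange the pairs. Put $\zeta_n=(1-M_n)/Q_n$. For a finite set $W$ of indices let $\osc W=\max_W\zeta-\min_W\zeta$. Given $0<\alpha<\beta$, consider the interval of integers
\[B=\{n\ge1:\ u_{n-1}\le\beta,\ u_n>\alpha\}\]
and the event that
\be\label{block}\emptyset\ne B\subset[1,T_A],\qquad\alpha\max_{n\in B}(1-M_n)\le\eta\le\alpha|B|\osc B.\ee

\begin{lem}\label{move}
Let $\eta>0$ and $K>1$. Suppose that for every $\eps>0$ and all large $A$ there are $0<\alpha<\beta\le K\alpha$ such that \eqref{block} has $\P^x$-probability at least $1-\eps$ for all large $x$. Then $\hat g$ has a period in $(0,6K\eta]$.
\end{lem}

\begin{proof}
Write $B=(n_0,n_1]$. Permuting the pairs indexed by $B$ changes neither $B$ nor $u_{n_1}$, and it preserves $\P$ on each event $\{B=(n_0,n_1]\}$. It changes $\theta(x)S_{n_1}$ and $\theta(x)R$ by the same amount, which we call $\Delta$. For the interchange of the pairs at $n$ and $n+1$,
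\be\label{swap}\Delta=u_{n-1}Q_nQ_{n+1}(\zeta_n-\zeta_{n+1}),\qquad\alpha/9\le u_{n-1}Q_nQ_{n+1}\le\beta.\ee

\emph{Choice of a window.} The windows of order $j\ge1$ are the sets
\[B\cap(n_0+i2^{j-1},\,n_0+(i+2)2^{j-1}],\qquad i\ge0,\quad(i+1)2^{j-1}<|B|.\]
Each has more than $2^{j-1}$ and at most $2^j$ elements. The only window of the highest order is $B$, and every other window lies in a window of the next order. A window of order $j\ge2$ is a union of at most three successively overlapping windows of order $j-1$.

Put $V(W)=\alpha2^j\osc W$ for a window $W$ of order $j$. On the event \eqref{block} we have $V(B)\ge\eta$. Among the windows with $V\ge\eta$, \emph{select} the leftmost one of the lowest order. Call it $W$ and its order $j$. Every window of order $j$ has $V\le6\eta$. For $j=1$ this follows from \eqref{block} and \eqref{Q}, and for $j\ge2$ from the minimality of $j$.

Permute the pairs in $W$ in any way, and let $W'$, of order $j'$, be the window selected in the new sequence. Since $V(W)$ is unchanged, $j'\le j$. Also $W'$ meets $W$, for otherwise it would have been preferred to $W$ before. Now $W'$ lies in a window $W''$ of order $j$, so its new oscillation is at most the old oscillation of $W\cup W''$. This is at most $12\eta/(\alpha2^j)$, whence $j\le j'+3$. At most three windows of each of these four orders meet $W'$. Thus \emph{the new sequence leaves at most twelve possibilities for $W$.}

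\emph{A random move.} Choose ``maximum'' or ``minimum'' with equal probability. Choose uniformly a pair in $W$ at which $\zeta$ attains this extreme, remove it, and reinsert it at a uniformly chosen position of $W$. A move and its reverse have the same probability. So, for fixed $B$ and $W$, the move preserves $\P$. By \eqref{swap}, $|\Delta|\le\beta|W|\osc W\le6K\eta$.

One of the sums $\sum_{n\in W}(\max_W\zeta-\zeta_n)$ and $\sum_{n\in W}(\zeta_n-\min_W\zeta)$ is at least $\frac12|W|\osc W$. Suppose that the corresponding extreme is chosen. By \eqref{swap}, $\Delta$ is a monotone function of the new position, with total variation at least $\frac{\alpha}{18}|W|\osc W$ and increments at most $\beta\osc W$. Hence
\[|\Delta|\ge\frac{\alpha}{72}|W|\osc W\ge\frac{\eta}{144}\]
at all positions within $|W|/(72K)$ of one of the two ends of $W$. So, with probability at least $1/(144K)$,
\be\label{size}\eta/144\le|\Delta|\le6K\eta.\ee

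\emph{Conclusion.} Take $\eps$ small, $A$ large, and then $x$ large with $g_x$ close to $g$. Let $\Omega_1$ be the event that \eqref{block} holds and that, for all $n\le T_A$,
\[\|g_{X_n}-g\|\le\eps,\qquad|\ln(u_n/\theta(X_n))|\le\eps.\]
Then $\P^x(\Omega_1)\ge1-3\eps$. Let $\Omega_0=\Omega_1\cap\{\theta(x)(R-x)\ge12K\eta\}$. We have $\P^x(\Omega_0)\ge g_x(12K\eta)-3\eps\ge c$, with $c$ independent of $\eps$.

On $\Omega_0$ the move reduces $R-x$ by a factor of at most $2$. Since there are at most twelve possibilities for $W$, the image of $\P^x|_{\Omega_0}$ under the move is bounded by $24\P^x$. It therefore gives mass at most $72\eps$ to the complement of $\Omega_1$. If $72\eps<c/(144K)$, there are two sequences in $\Omega_1$ related by a move that satisfies \eqref{size}. Their values of $X_{n_1}$ differ by $|\Delta|/u_{n_1}$. Let $\eps\to0$ and $A\to\infty$, and apply Lemma~\ref{extreme}(b) along a subsequence.
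\end{proof}

\subsection{Removing the period}\label{remove}

We return to the hypotheses of Theorem~\ref{mt}. Fix any $\eta>8\limsup_{x\to\infty}\theta(x)/x$.

\begin{lem}\label{jump}
We have
\be\label{small}\lim_{A\to\infty}\sup_{x>A}\P^x\Big(\max_{n<T_A}(u_n-u_{n+1})>\eta\Big)=0,\ee
and $\hat g$ has a period in $(0,1536\eta]$.
\end{lem}

\begin{proof}
Put $\lambda_n=u_nX_n=\theta(x)(x-S_n)$. Then
\be\label{lam}\lambda_{n-1}-\lambda_n=u_{n-1}Q_n,\qquad u_{n-1}-u_n=\zeta_n(\lambda_{n-1}-\lambda_n).\ee
Let $A$ be large. Consider an index $n<T_A$ with $1/2\le u_n/\theta(y)\le2$, where $y=X_n$. If $u_n-u_{n+1}>\eta$, then
\[X_{n+1}\ge(y-1)\Big(1+\frac\eta{2\theta(y)}\Big)\ge y+\frac{\eta y}{4\theta(y)}.\]
By \eqref{dens} and \eqref{haz}, this has conditional probability at most $e^{-cy}$. At such an index $A\le\lambda_n\le Cy^2$ and $\lambda_n-\lambda_{n+1}\ge1$. So these conditional probabilities sum to at most $\sum_{k\ge\lfloor A\rfloor}e^{-c\sqrt k}$. Together with (P1), this proves \eqref{small}.

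We now check the hypothesis of Lemma~\ref{move} with $K=256$. The inverse function $\xi$ of $\theta$ satisfies $\xi(w)\ge cw$ for large $w$. So there are arbitrarily large $\alpha$ with $\xi(64\alpha)\ge8\xi(4\alpha)$. Choose one with $\alpha>\max(2\theta(A),6\eta)$, and let $\beta=256\alpha$ and $y=\xi(4\alpha)$. Take $x$ so large that $\theta(x)>\beta$.

Suppose that, up to time $T_A$, we have $1/2\le u_n/\theta(X_n)\le2$ and all steps of $(u_n)$ are at most $\eta$. By (P1) and \eqref{small} this event has probability close to $1$. On it, $B=(n_0,n_1]$ is non-empty and lies in $[1,T_A]$, and $\alpha(1-M_n)\le\eta$ for $n\in B$. Let $n_2$ be the first $n$ with $u_n\le2\alpha$. Then $X_{n_2}\le y$ and $X_{n_0}\ge8y$. Consequently,
\[\frac{u_{n_2}-u_{n_1}}{\lambda_{n_2}-\lambda_{n_1}}\ge\frac{\alpha-2\eta}{2\alpha y}\ge\frac1{3y},\qquad\lambda_{n_0}-\lambda_{n_2}\ge7u_{n_0}y.\]
By \eqref{lam}, the first inequality gives $\max_B\zeta\ge1/(3y)$. The second gives $\min_B\zeta\le1/(7y)$ and $|B|\ge7y$. So $|B|\osc B\ge1$, and \eqref{block} holds.
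\end{proof}

If $\theta(x)=o(x)$, then $\eta$ may be arbitrarily small, and so $\hat g\equiv1$. The remaining case needs a further argument. We will show that a non-constant $\hat g$ would force certain limits of the tilted laws of $R$ onto a lattice, and that this is impossible.

Call a sequence $s\to\infty$ \emph{tame} if $\psi'(s+r)-\psi'(s-r)=O(1)$ for each fixed $r>0$. Along a tame sequence, every exponential moment of $R-\psi'(s)$ under $\P_s$ is bounded.

\begin{lem}\label{fine}
Suppose that $\limsup\theta(x)/x>0$, and let $\sigma>0$. There is a tame sequence along which the $\P_s$-law of $R-\psi'(s)$ converges to a law $\mu$ whose support contains two points at a distance in $(0,\sigma]$.
\end{lem}

\begin{proof}
\emph{Choice of two levels.} By Lemma~\ref{lth}, $\psi'(s)\ge cs$ for large $s$ and $\liminf\psi'(s)/s<\infty$. So the numbers $w_j=2^{-j}(\psi'(2^{j+1})-\psi'(2^j))$ satisfy $\limsup w_j>c_1$ and $\liminf w_j<C_1$ for some $0<c_1<C_1$.

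Fix an integer $l\ge2$ with $2^{2-l}\le\sigma$. For infinitely many $j$ we have both $w_j\le C_1$ and $w_{j-i}\ge c_1$ for some $i\in[l,2l]$. Otherwise, downward induction from arbitrarily large $j$ with $w_j\le C_1$ would give $w_k<c_1$ for all large $k$. For such $j$ and $i$, choose $a\in[2^{j-i},2^{j-i+1}]$ with
\be\label{nondeg}\psi'(a+1)-\psi'(a)\ge c_1.\ee
For integers $1\le r\le2^{j-2}$, the average of $\psi'(s+r)-\psi'(s-r)$ over the middle half of $[2^j,2^{j+1}]$ is at most $4C_1r$. Summing with weights $r^{-3}$, we see that $s\in[2^j,2^{j+1}]$ can be chosen to form a tame sequence. Along a subsequence, $a/s\to\lambda\in(0,\sigma/2]$.

\emph{The steps of the tilt are bounded.} Let $y=\psi'(2^j)$. Lemma~\ref{lth} with $\eps=1/4$ gives
\[y+\frac{v(y)}{4\theta(y)}\le\psi'(2^{j+1})\le y+C_12^j.\]
Hence $y\le v(y)=O(4^j)$, and $\psi'(s)=O(s^2)$. For a large constant $C_2$ and all large $u$,
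\[\P_u(u-uM_1>C_2)\le\exp\{u-C_2\psi'(u-C_2)\}\le e^{-u}.\]
Since $R\ge\frac13\sum_n\Pi_n$, the $\P_s$-mean number of $n$ with $s\Pi_n>a/2$ is $O(s^2)$. So, with $\P_s$-probability tending to $1$, every step of $(s\Pi_n)$ that starts above $a/2$ is at most $C_2$. The same holds for $(a\Pi_n)$ under $\P_a$.

\emph{The sequence $a$ is tame.} Let $T$ be the first $n$ with $s\Pi_n\le a$. By the Jensen and Cauchy--Schwarz inequalities, the variable
\[R-\E_s(R\mid\mathcal F_T)=\Pi_T(R^{(T)}-\psi'(s\Pi_T))\]
has bounded exponential moments under $\P_s$. So for each $r$ there are $a'\in[a-C_2,a]$ for which $\psi(a'\pm r)-\psi(a')\mp r\psi'(a')$ is bounded, for both signs. By convexity, $\psi'(a'+r/2)-\psi'(a'-r/2)$ is bounded. Thus $a$ is tame.

\emph{The supports.} Pass to a subsequence along which the centered laws of $R$ under $\P_s$ and $\P_a$ converge, to $\mu$ and $\mu'$ respectively. By \eqref{nondeg}, $\mu'$ is non-degenerate. The $\P_{a-h}$-law of $R-\psi'(a)$ converges, uniformly for bounded $h$, to the probability law $\mu'_h$ proportional to $e^{-hy}\mu'(dy)$. This law has the same support as $\mu'$, and its mean is negative when $h>0$.

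Under $\P_s$ write $R-\psi'(s)=Z+\Pi_T(R^{(T)}-\psi'(a))$ and $h=a-s\Pi_T$. The pair $(Z,h)$ is $\mathcal F_T$-measurable. It is tight, because $Z$ is a difference of tight variables. Taking a subsequential limit, we find that $\mu$ is the law of $Z+\lambda Y$, where $Y$ has law $\mu'_h$ given $(Z,h)$. So the support of $\mu$ contains a translate of $\lambda\operatorname{supp}\mu'$.

It remains to find two points of $\operatorname{supp}\mu'$ at a distance in $(0,2]$. Under $\P_a$ write
\[R-\psi'(a)=Z_n+\Pi_n(R^{(n)}-\psi'(a)),\qquad Z_n=S_n-(1-\Pi_n)\psi'(a).\]
Here $Z_0=0$ and $Z_{n+1}-Z_n\le1$. Stop as soon as $Z_n\ge1$ or $a-a\Pi_n\ge1$. In the limit, $\mu'$ is the law of $Z+Y$, where $Y$ has law $\mu'_h$ given $(Z,h)$, $Z\le2$, and either $Z\ge1$ or $h\ge1$. If $Z\le0$ almost surely, then $\mu'$ would have negative mean, but its mean is zero. So $z+\operatorname{supp}\mu'\subset\operatorname{supp}\mu'$ for some $z\in(0,2]$.
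\end{proof}

Suppose now that $\limsup\theta(x)/x>0$ and that $\hat g$ is not constant. By Lemma~\ref{jump} it has a least period $t_0>0$. Let
\[\nu_u(dy)=\frac{u^2e^{uy}G(y)}{\phi(u)}\,dy,\qquad J_s=\{y:\ s/4\le\theta(y)\le4s\}.\]
The measure $\nu_u$ is the $\P_u$-law of $R-(E_1+E_2)/u$, where $E_1,E_2$ are standard exponential variables independent of each other and of $R$. For a lattice $\Lambda$, let $\lfloor y\rfloor_\Lambda$ be its largest point not exceeding $y$.

\begin{lem}\label{lattice}
For each $\eps\in(0,1/4)$ and all large $s$ there are $u\in[s-\eta,s]$ and a translate $\Lambda$ of $(t_0/u)\Z$ such that
\[\nu_u\{y:\ \lfloor y\rfloor_\Lambda\in J_s,\ \|g_{\lfloor y\rfloor_\Lambda}-g\|>\eps\}\le C\eps,\]
where $C$ depends on neither $\eps$ nor $s$.
\end{lem}

\begin{proof}
Take $A$ large, $s>\max(2\theta(A),3\eta)$, and an integer $L\ge s|J_s|/t_0$. Let $x\to\infty$ with $g_x\to g$, and put $x_l=x+lt_0/\theta(x)$ for $0\le l\le4L$. By periodicity and \eqref{shift}, $\|g_{x_l}-g\|\to0$ and $G(x_l)\sim e^{-lt_0}G(x)$.

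Let $T$ be the first $n$ with $u_n=\theta(x)\Pi_n\le s$. On $\{u_T\ge s-\eta\}$ put
\[y_l=\frac{x_l-S_T}{\Pi_T}=y_0+\frac{lt_0}{u_T}.\]
Apply (P1), \eqref{small} and Lemma~\ref{extreme}(a) with the starting points $x_l$. They show that the event
\[\Gamma_l=\{u_T\ge s-\eta,\ y_l\in J_s,\ \|g_{y_l}-g\|\le\eps\}\]
eventually has $\P^{x_l}$-probability at least $1-\eps$. By \eqref{dens}, on $\{u_T\ge s-\eta\}$ the density of $\P^{x_l}$ on $\mathcal F_T$ is $(1+o(1))Ue^{u_Ty_l}G(y_l)$, where $U=\Pi_Te^{-u_Ty_0}/G(x)$ does not depend on $l$. Multiplying by $U$ and comparing expectations, we find an outcome with $u_T\ge s-\eta$ for which
\[\sum_{l=0}^{4L}e^{u_Ty_l}G(y_l)1_{\Gamma_l^c}<3\eps\sum_{l=L}^{3L}e^{u_Ty_l}G(y_l)1_{\Gamma_l}.\]

For this outcome put $u=u_T$ and $\Lambda=y_0+(t_0/u)\Z$. Some $y_l$ with $L\le l\le3L$ lies in $J_s$. By the choice of $L$, the points $y_0,\dots,y_{4L}$ therefore include all of $\Lambda\cap J_s$. By \eqref{haz}, the density of $\nu_u$ varies by a bounded factor on each cell $[y,y+t_0/u)$ with $y\in J_s$. The lemma follows.
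\end{proof}

Take the sequence $s$ and the law $\mu$ of Lemma~\ref{fine}, with $\sigma<t_0/(2\eta+1)$. Apply Lemma~\ref{lattice} at $s$ and at $s+\eta+1$, letting $\eps\to0$ slowly. We obtain $(u,\Lambda)$ and $(u',\Lambda')$, and along a subsequence $u'-u\to h\in[1,2\eta+1]$. Let $Y$ have law $\nu_s$. Then $Y-\psi'(s)$ converges in law to $\mu$, and $\theta(Y+O(1))/s\to1$ in probability by Lemma~\ref{lth}. By tameness, the density
\[\frac{d\nu_s}{d\nu_u}(y)=\frac{s^2}{u^2}\,e^{(s-u)(y-\psi'(s))}\,\E_se^{(u-s)(R-\psi'(s))}\]
is bounded when $y-\psi'(s)$ is bounded, and the same is true for $u'$.

So the points $y=\lfloor Y\rfloor_\Lambda$ and $y'=\lfloor Y\rfloor_{\Lambda'}$ satisfy $\|g_y-g\|+\|g_{y'}-g\|\to0$ in probability. They lie within $O(1/s)$ of $Y$. By Lemma~\ref{extreme}(b), the distance from $u'(y'-y)$ to $t_0\Z$ tends to $0$ in probability. But
\[u'y'-uy=(u'-u)Y+u'(y'-y)+O(1/s)\]
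is non-random modulo $t_0$. Hence $\mu$ is carried by a translate of $(t_0/h)\Z$. Since $t_0/h>\sigma$, this contradicts Lemma~\ref{fine}.

Thus $\hat g\equiv1$ in all cases. By the choice of $g$ and by \eqref{shift}, $g_x(t)\to e^{-t}$ for every real $t$. The $g_x$ are convex, so their right derivatives converge as well:
\be\label{der}\frac{\F(x+t/\theta(x))}{\theta(x)G(x)}\to e^{-t}.\ee
This gives \eqref{tail} and completes the proof of Theorem~\ref{mt}.\qed

\section{Proofs of Theorems~\ref{sharp} and~\ref{atom}}

In both theorems $R$ is unbounded. By Proposition~\ref{red}, an affine normalization of $R_n^*$ has a non-degenerate limit exactly when the law of $R$ belongs to a maximum domain of attraction. The Weibull domains require a finite right endpoint, and the Fr\'echet domains are excluded by \eqref{mex}. A law with infinite right endpoint belongs to the Gumbel domain if and only if
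\be\label{mda}\frac{\F(x+t\,G(x)/\F(x))}{\F(x)}\to e^{-t}\quad\mbox{as }x\to\infty,\qquad t\in\mathbb R;\ee
see \cite[Theorem~1.2.1]{dhf}. So in both theorems the question is whether \eqref{mda} holds.

\subsection{Proof of Theorem~\ref{sharp}}

Put $\delta_0=1/2$, $L_0=0$ and $L_1=2$. For $j\ge1$ choose inductively $0<\delta_j\le\delta_{j-1}^2/4$ such that
\[L_{j+1}:=5L_j^2/\delta_j\le\ell(\delta_j).\]
Let $M$ take the values $1-\delta_j$, $j\ge0$, with $\P(M\ge1-\delta_j)=e^{-L_j}$. For $\delta_{j+1}<\delta\le\delta_j$ and $j\ge1$ we have $\P(M>1-\delta)=e^{-L_{j+1}}\ge e^{-\ell(\delta)}$, as required. Also,
\be\label{step}\F(1+(1-\delta_j)y)\ge e^{-L_j}\F(y),\qquad y\ge0.\ee

Fix a large $j$. Write $\delta=\delta_j$, $m=1-\delta$, $w=1/\delta$, $L=L_j$, and
\[y_k=w-m^k\quad(k\in\Z),\qquad\Gamma(x)=e^{-L_{j+1}}\F(x-1).\]
Then $1+my_k=y_{k+1}$. We will find a point just below $w$ at which the decay of $\F$ slows down abruptly.

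For $k\ge1$, split $\F(y_k)=\E\F((y_k-1)/M)$ according to the value of $M$. The event $\{M>m\}$ contributes at most $\Gamma(y_k)$, and $\{M=m\}$ at most $e^{-L}\F(y_{k-1})$. On $\{M<m\}$ we have $(y_k-1)/M\ge y_k-1+(w-2)\delta_{j-1}$, and $w\delta_{j-1}\to\infty$. By \eqref{mex} this event contributes at most $\F(y_k)/4$. Therefore
\be\label{drop}\F(y_k)\ge4\Gamma(y_k)\quad\Longrightarrow\quad\F(y_k)\le2e^{-L}\F(y_{k-1}).\ee

Let $k_0=\lceil3Lw\rceil+1$. Since $0\le y_{-\lceil w\rceil}\le w-2$, repeated use of \eqref{step} gives
\[\F(y_{k_0})\ge e^{-L(k_0+\lceil w\rceil)}\F(w-2)\ge4e^{-5L^2w}\F(w-2)\ge4\Gamma(y_{k_0}).\]
The premise of \eqref{drop} cannot hold for all $k\ge k_0$, because $\F(y_k)\ge\F(w)>0$. Choose $k\ge k_0$ such that it holds for $k$ and fails for $k+1$, and put $x=y_k$. As $y_k-y_{k-1}=\delta m^{k-1}\le\delta e^{-3L}$, we get
\be\label{left}\F(x-\delta e^{-3L})\ge\tfrac12e^L\F(x).\ee

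On the other hand, $\F(x)\le e^L\F(y_{k+1})\le4e^L\Gamma(x)$. Using \eqref{step} first for $j+1$ and then for $j$, we obtain
\[\F(x+\delta/2)\ge e^{-L_{j+1}}\F(x-1+\delta)\ge e^{-L}\Gamma(x)\ge\tfrac14e^{-2L}\F(x).\]
Hence $G(x)/\F(x)\ge\delta e^{-2L}/8$. As $j\to\infty$ we have $x\to\infty$ and $\delta e^{-3L}=o(G(x)/\F(x))$. So \eqref{mda} would give $\F(x-\delta e^{-3L})\sim\F(x)$, contrary to \eqref{left}.\qed

\subsection{Proof of Theorem~\ref{atom}}

For all real $x$,
\be\label{ren}\F(x+1)=p\F(x)+\P(MR>x,\ M<1).\ee
By \eqref{mex} and dominated convergence, $\F(x+1)/\F(x)\to p$. So \eqref{mda} is equivalent to
\be\label{exp}\F(x+t)/\F(x)\to e^{-\gamma t},\qquad t\in\mathbb R.\ee
When \eqref{exp} holds, Proposition~\ref{red} gives the stated limit.

By \eqref{ren}, $e^{\gamma(x+n)}\F(x+n)$ increases, as $n\to\infty$, to the positive $1$-periodic function
\[f(x)=\sum_{j\in\Z}e^{\gamma(x+j+1)}\P(MR>x+j,\ M<1).\]
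Let $h(s)=\E[\phi(sM);M<1]$. The function $f$ is finite everywhere if $h(\gamma)<\infty$, and infinite everywhere otherwise.

We claim that $h(\gamma)=\infty$ exactly in case (a). For $0\le s<\gamma$, $\phi(s)$ is finite and equals $e^sh(s)/(1-e^{s-\gamma})$. Hence, for $0\le s\le\gamma$, $h(s)$ lies between two constant multiples of
\[\E\Big[\frac{h(sM)}{\gamma-sM};\,M<1\Big].\]
Since $h\ge1-p$, (a) implies $h(\gamma)=\infty$. If (a) fails, then for $s<\gamma$,
\[h(s)\le Ch(s)\,\E[(1-M)^{-1};1-\eps<M<1]+C\eps^{-1}h((1-\eps)\gamma).\]
For small $\eps$ the first term is at most $h(s)/2$, so $h(\gamma)<\infty$.

\emph{Suppose that (a) fails.} Then $f$ is finite and right-continuous, and \eqref{exp} holds if and only if $f$ is constant. Since
\[\int_0^1f(x)e^{2\pi ikx}dx=\frac{e^\gamma}{\gamma+2\pi ik}\,\E[e^{(\gamma+2\pi ik)MR};M<1],\]
this is condition (b).

\emph{Suppose that (a) holds.} Then $e^{\gamma x}G(x)\ge e^{\gamma x}\F(x+1)\to\infty$. We apply Section~\ref{period} with the constant function $\theta\equiv\gamma$; formulas \eqref{dens} and \eqref{mix} are unchanged. Since $G(x+1)/G(x)\to p$, (P2) holds with $t=\gamma$, and \eqref{haz} follows from it. By \eqref{mix} and \eqref{haz},
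\[p+o_A(1)=g_x(\gamma)\le(p+o_A(1))\,\E^x\exp\{-c(1/\Pi_{T_A}-1)\},\]
which gives (P1).

Next, for each $A\ge1$ and $\eps>0$ there is $\delta>0$ such that
\be\label{some}\P^x(M_n\le1-\delta\mbox{ for some }n\le T_A)\ge1-\eps\quad\mbox{for all large }x.\ee
Indeed, the $k$ steps that follow $T_{A+k+1}$ precede $T_A$. By \eqref{dens}, the probability that $M_n>1-\delta$ at all of them is at most $\P(M>1-\delta)^kG(A)/G(A+k+1)$. As $\delta\to0$ this tends to $p^kG(A)/G(A+k+1)$, which is small for large $k$.

Fix any $\eta>0$, and take $\delta\le\min(1/2,\eta/\gamma)$ as in \eqref{some}. Put $\beta=\gamma$ and $\alpha=(1-\delta)\gamma$, so that $B=\{n\ge1:\Pi_n>1-\delta\}$. Then $\alpha(1-M_n)\le\eta$ on $B$, and $B\subset[1,T_A]$ with probability at least $1-\eps$. By (P1) there is $A'$ such that $[1,T_{A'}]\subset B$ with probability at least $1-\eps$. Let $\delta'$ correspond to $A'$ in \eqref{some}, and note that $\P^x(M_1=1)=pG(x-1)/G(x)\to1$. For large $x$, with probability at least $1-4\eps$ all these events occur, and then
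\[|B|\osc B\ge(x-A')\delta'\ge\eta/\alpha.\]
So Lemma~\ref{move} applies with $K=2$ and every $\eta>0$. Hence $\hat g\equiv1$, and \eqref{exp} follows as in \eqref{der}.\qed

\section{Remarks}\label{rem}

{\bf1.} In \cite[Section~3.1]{hit} (we follow the arXiv version), the quantile of $R$ of order $1-e^{-x}/n$ is placed between two functions that are asymptotically affine in $x$, and is then written as a convex combination of them. The weight in this combination may depend on $x$, so the quantile need not be asymptotically affine. Theorems~\ref{sharp} and~\ref{atom} show that this step cannot be repaired without further assumptions.

\smallskip
{\bf2.} Under the hypotheses of Theorem~\ref{mt} we have $\F/G\sim\theta$ by \eqref{der}. Integrating, and using $\ln\theta(x)=O(\ln x)$, we get $-\ln\F(x)\sim\int_{x_0}^x\theta(y)\,dy$ for any $x_0>\E R$. For instance, if $Q\equiv q$ and $M$ has the $\operatorname{Beta}(\alpha,\beta)$ law, then \eqref{theta} gives $\theta(x)\sim(\beta/q)\ln x$, and so
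\[a_n\sim\frac\beta q\ln\ln n,\qquad b_n\sim\frac{q\ln n}{\beta\ln\ln n}.\]
In the limit theorem $a_n$ may be replaced by any equivalent sequence, but $b_n$ is needed to within $o(1/a_n)$.

\smallskip
{\bf3.} Theorem~\ref{sharp} says that \eqref{mass} is optimal among lower bounds on the mass near $1$. It does not say that convergence fails for every thinner law, and we do not classify those laws. Consider constant $Q$ and the densities proportional to $\exp\{-(1-t^r)^{-1/(r-1)}\}$ on $(0,1)$, studied in \cite{hw,hit}. Theorem~\ref{mt} covers all $r\ge2$, and makes no assertion for $1<r<2$.

\end{document}
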